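# Dimension-Free Bounds on Optimal Values in Nonconvex Stochastic Optimization via Diametrical Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Diametrical risk minimization (DRM) gives confidence bounds for nonconvex stochastic optimization without Lipschitz constants. The known bounds involve the metric entropy of the feasible region, and on a Euclidean ball they are void once the dimension exceeds the sample size. We ask what the DRM value certifies in that regime when each scenario reads the decision through $k$ linear measurements, which may be processed by any function, however discontinuous. There are three findings. (i) For bounded costs, metric entropy can be replaced by the observed gap between DRM and sample average approximation. (ii) For non-negative heavy-tailed costs, a weaker one-sided condition gives a dimension-free bound that does not require a zero DRM value. (iii) The exponents governing the gap in (i) and the DRM value in (ii) are optimal.

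## 1. Introduction

We study the stochastic optimization (SO) problem

$$F^*:=\inf_{x\in\mathcal X}F(x),\qquad F(x):=\mathbb E[f(x,\xi)],\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is nonempty and compact and $f$ is measurable. Given i.i.d. copies $\xi_1,\dots,\xi_N$ of $\xi$, with $N\ge2$, write $F_N(x):=N^{-1}\sum_j f(x,\xi_j)$. The sample average approximation (SAA) has value $F_N^*:=\inf_{\mathcal X}F_N$. For a norm $\|\cdot\|$ and a radius $\gamma>0$, the DRM problem of Norton & Royset (2023) has value

$$F_\gamma^*:=\inf_{x\in\mathcal X}\ \sup_{\|v\|\le\gamma}F_N(x+v).\tag{2}$$

Tong, Liu & Royset (2025) used $F_N^*$ and $F_\gamma^*$ as the two ends of a non-asymptotic confidence bound (NCB) for $F^*$ that needs neither convexity nor a Lipschitz constant. Two restrictions remain:

- The upper end carries an entropy term, of order $dR^2/\gamma^2$ on a Euclidean ball of radius $R$. It says nothing when $d\gg N$, although over-parameterized models are a principal motivation for DRM.
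- Under heavy tails, the bound requires $F_\gamma^*=0$, and it does not shrink with $N$ when only a variance exists.

**Main Research Question:** *When the dimension is unrestricted, how far can the DRM value fall below $F^*$, and can the shortfall be bounded from the data?*

Some structure is needed, as our lower bounds confirm. We assume that each scenario depends on the decision through $k$ linear measurements. Different scenarios may use different measurements, so a sample may see $kN$ dimensions, and uniform convergence can fail completely. The governing quantity is

$$\Lambda:=k\lceil R^2/\gamma^2\rceil .$$

*Main result 1.* Let $\underline F_\gamma^*$ be the SAA value over the $\gamma$-neighborhood of $\mathcal X$, and let $\Delta^*:=F_\gamma^*-\underline F_\gamma^*$. For costs in $[0,1]$, with probability at least $1-\alpha$,

$$F_N^*-\widetilde O\big(N^{-1/2}\big)\ \le\ F^*\ \le\ F_\gamma^*+\widetilde O\Big(\sqrt{\Lambda\Delta^*}+(\Lambda/N)^{1/3}\Big).\tag{3}$$

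In expectation, the last term improves to $\sqrt{\Lambda/N}$. Thus, if DRM and SAA nearly agree, both are nearly correct, in any dimension. Their common value need not be close to zero. The upper bound also holds for the true cost of a DRM solution (Theorem 4.1).

*Main result 2.* Let $\mathcal X$ be convex, and let the cost be non-negative with central $L^p$ norm at most $\sigma$ for some $p>1$. Under a one-sided version of the structural assumption, and for $N\gtrsim\Lambda+\ln(1/\alpha)$, with probability at least $1-\alpha$,

$$F^*\ \lesssim\ \Lambda F_\gamma^*+\sigma\Big(\frac{\Lambda F_\gamma^*}{\sigma}\Big)^{\frac{p-1}{2p-1}}+\sigma\Big(\frac{\Lambda+\ln(1/\alpha)}N\Big)^{1-\frac1p}.\tag{4}$$

This covers convex costs with $k=1$, and deep networks with arbitrary activations with $k$ equal to the number of neurons (Theorem 4.5).

*Main result 3.* The term $\sqrt{\Lambda\Delta^*}$ in (3) is optimal up to logarithms. The last two terms in (4) are optimal up to constants for fixed $\alpha$ and $k\gtrsim\ln N$ (Theorems 4.7 and 4.8).

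### 1.1. Organization

Section 2 reviews earlier work, and Section 3 states the assumptions. Section 4 contains the results, and Section 5 lists what remains open. Proofs are in Sections A–E.

### 1.2. Notations

Write $\mathbb B(x):=\{y:\|y-x\|\le\gamma\}$ and $\mathcal X^\gamma:=\bigcup_{x\in\mathcal X}\mathbb B(x)$. Then

$$\underline F_\gamma^*=\inf_{\mathcal X^\gamma}F_N,\qquad \Delta(x):=\sup_{\mathbb B(x)}F_N-\underline F_\gamma^*,\qquad\Delta^*=\inf_{x\in\mathcal X}\Delta(x).$$

The dual norm is $\|\cdot\|_*$. For a subspace $V\subseteq\mathbb R^d$, set

$$\|w\|_V:=\max\{\langle g,w\rangle:g\in V,\ \|g\|_*\le1\}=\min\{\|v\|:v-w\in V^\perp\},\tag{5}$$

where the equality is the usual duality formula for a quotient norm. The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such constants. The symbol $\widetilde O$ also hides powers of $\ln N$ and $\ln(1/\alpha)$, but never any dependence on $d$.

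## 2. Related Work

Guigues et al. (2017) give entropy-free NCBs for convex problems, and Tong et al. (2025) extend them to heavy tails. Both require moment bounds on gradients. Oliveira & Thompson (2023) allow nonconvex costs, using a Lipschitz-type condition and a chaining functional of $\mathcal X$. The general DRM bounds of Norton & Royset (2023), Foret et al. (2021) and Tong et al. (2025) all depend on $d$. Norton and Royset suggest, on the basis of experiments, that this dependence comes from the proof method. Theorem 4.1 supports that view for the costs considered here, once the correction is allowed to depend on the gap.

Margin theory gives bounds with little or no dependence on dimension for linear classifiers (Langford & Shawe-Taylor, 2002), networks with Lipschitz activations (Neyshabur et al., 2018; Wei & Ma, 2020), and scenario programs (Lauer, 2023). The case $F_\gamma^*=0$ of our results is in that tradition. A margin, however, constrains each scenario separately. The gap constrains only a sum, in which the changes of individual scenarios may cancel. Localized bounds (Koltchinskii, 2006) use the Rademacher complexity of the set of near-minimizers, whereas (3) uses only two optimal values.

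Schliserman et al. (2025) show that a perfectly flat empirical minimizer can have constant excess risk even for smooth convex costs, so flatness alone is insufficient. Vardhan et al. (2026) obtain positive results for flat interpolating homogeneous networks. We know of no earlier dimension-free bound in terms of the gap for discontinuous costs.

Several of our tools are borrowed. Lemma E.1 is the mirror-descent form of the perceptron bound (Novikoff, 1962). Deriving covers from mistake bounds follows Zhang (2002), and the Euclidean case of our cover is also a consequence of the dual Sudakov inequality (see Ledoux & Talagrand, 1991). The counting in Section B is a form of compression with side information (Littlestone & Warmuth, 1986). The lower bounds use local decoding of Reed–Muller codes (see Yekhanin, 2012) and the random caps of Feldman (2016).

## 3. Assumptions and Preliminaries

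As is customary, we take the optimal values above and the diametrical risk to be measurable, and we assume that measurable $\delta$-optimal DRM solutions exist for all $\delta>0$. The first assumption is in force throughout.

**Assumption 3.1.** There is a continuous function $\omega$ on $\operatorname{conv}\mathcal X$ that is $1$-strongly convex for $\|\cdot\|$ and satisfies $\max\omega-\min\omega\le R^2/2$, where $R>0$.

For the Euclidean norm this holds whenever $\mathcal X$ lies in a ball of radius $R$. We write $\kappa:=\lceil R^2/\gamma^2\rceil$, so that $\Lambda=k\kappa$.

**Assumption 3.2.** We have $0\le f\le1$ on $\mathcal X^\gamma$, and $f(x,\xi)=\phi(A(\xi)x,\xi)$ for a measurable matrix $A(\xi)\in\mathbb R^{k\times d}$ and a measurable function $\phi$.

*Remark* 3.3. No continuity of $\phi$ and no bound on $A(\xi)$ is required. Linear classification with 0–1 loss has $k=1$. A two-layer network with $h$ hidden units, scalar output, any activation and any bounded loss has $k=2h+1$, whatever its input dimension. A bounded two-stage cost $\langle a,x\rangle+Q(T(\xi)x,\xi)$, possibly with integer recourse, has $k$ equal to one plus the number of rows of $T(\xi)$.

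**Assumption 3.4.** The set $\mathcal X$ is convex and $f\ge0$. There is a measurable matrix $A(z,\xi)\in\mathbb R^{k\times d}$ such that, for all $z\in\mathcal X$, $y\in\mathbb R^d$ and $\xi$,

$$A(z,\xi)(y-z)=0\quad\Longrightarrow\quad f(y,\xi)\ge f(z,\xi).\tag{6}$$

*Remark* 3.5. Every cost of the form $\phi(A(\xi)x,\xi)$ satisfies (6). A convex cost satisfies it with $k=1$, using a subgradient. A feed-forward network with $k$ neurons satisfies it for any activations and loss. Indeed, given the outputs of the preceding layers, preserving the pre-activation of one neuron is one linear condition on the weights.

**Assumption 3.6.** For some $p>1$ and $\sigma>0$, we have $\|f(x,\xi)-F(x)\|_{L^p}\le\sigma$ for all $x\in\mathcal X$.

## 4. Non-Asymptotic Confidence Intervals

### 4.1. Gap-Based NCBs for Bounded Costs

Let $L:=\log_2(2N)$. For $\beta\in(0,1)$, define $H_\beta:=104\,\kappa\,(k+\ln 2N)+\ln(4/\beta)$ and

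$$\varepsilon_\beta(\Delta):=100\max\left\{L\sqrt{H_\beta\Big(8\Delta+\frac2N\Big)},\ \Big(\frac{4L^2H_\beta\ln(L/\beta)}N\Big)^{1/3}\right\}+\sqrt{\frac{\ln(1/\beta)}{2N}}.$$

**Theorem 4.1** (Nonconvex SO, bounded costs). *Under Assumption 3.2, let $\hat x\in\mathcal X$ be any measurable function of the sample.*

*(a) With probability at least $1-3\beta$, we have $F(\hat x)\le F_N(\hat x)+\varepsilon_\beta(\Delta(\hat x))$.*

*(b) $\mathbb E[F(\hat x)-F_N(\hat x)]\le101\,L\sqrt{H_{1/N}\,\big(4\,\mathbb E\Delta(\hat x)+7/N\big)}$.*

*Proof.* See Section A. ∎

**Corollary 4.2.** *Under Assumption 3.2, with probability at least $1-\alpha$,*

$$F_N^*-\sqrt{\frac{\ln(4/\alpha)}{2N}}\ \le\ F^*\ \le\ F_\gamma^*+\varepsilon_{\alpha/4}(\Delta^*).$$

*Proof.* Apply Theorem 4.1(a) to a $\delta$-optimal DRM solution, and Hoeffding's inequality at a $\delta$-optimal solution of (1). Then let $\delta\downarrow0$. ∎

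The idea behind Theorem 4.1 is the following. If the gap is small, every point of $\mathbb B(\hat x)$ nearly solves the SAA. Replacing some scenarios by fresh ones does not change the law of the SAA value, so no point of the ball can gain much from the replacement. On a few scenarios at a time, the ball can imitate every point of a large cell of $\mathcal X$. That cell therefore has small Rademacher width. This allows the cell to be refined and the argument to be repeated with twice as many scenarios.

*Remark* 4.3. Theorem 4.1(a) applies to any computed point, and any lower bound on $\underline F_\gamma^*$, such as zero or the value of a relaxation, may be substituted. It is informative only when the gap is small compared with $1/\Lambda$. Theorem 4.7 shows that this restriction is unavoidable.

### 4.2. DRM-Based NCBs Under Heavy Tails

We begin with a statement that needs no moment bound.

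**Proposition 4.4.** *Under Assumption 3.4, let $t>0$ and $\rho\in(0,1]$ satisfy $N\rho\ge35\Lambda$ and $\operatorname{Prob}[f(x,\xi)\ge t]\ge\rho$ for every $x\in\mathcal X$. Then $F_\gamma^*\ge t\rho/(70\Lambda)$ with probability at least $1-e^{-N\rho/3}$.*

**Theorem 4.5** (Nonconvex SO, heavy tails). *Under Assumptions 3.4 and 3.6, suppose that $\rho_0:=\max\{35\Lambda,\,3\ln(1/\alpha)\}/N\le1/2$. With probability at least $1-\alpha$,*

$$F^*\le\max\left\{280\,\Lambda F_\gamma^*,\ \ 4\sigma\Big(\frac{35\Lambda F_\gamma^*}\sigma\Big)^{\frac{p-1}{2p-1}},\ \ 4\sigma\rho_0^{1-1/p}\right\}.$$

*Proof.* Both results are proved in Section B. ∎

*Remark* 4.6. Consider a Euclidean ball, a fixed $\alpha$, and $F_\gamma^*=0$. Theorem 4.13 of Tong et al. (2025) then needs $N\gtrsim(d\kappa)^2$ and gives a bound of order $d\kappa N^{-(p-2)/(2p)}$. Theorem 4.5 needs $N\gtrsim k\kappa$ and gives $(k\kappa/N)^{1-1/p}$. Since (6) always holds with $k=d$, the rate improves even for unstructured costs. Unlike Theorem 4.1, this result concerns only the optimal value. The convex example of Schliserman et al. (2025) shows that it cannot extend to every DRM solution.

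### 4.3. Optimality of the Bounds

Both lower bounds use the Euclidean norm.

**Theorem 4.7** (Bounded costs, lower bound). *Let $q\ge67$ be prime, let $n\ge1$ be an integer, and let $N\ge nq^2$. There is an instance satisfying Assumption 3.2, with $k\le Cq\ln^2N$ and $\kappa\le Cn\ln N$, such that*

$$\mathbb E\Delta^*\le\frac{3q}N,\qquad F^*-\mathbb EF_\gamma^*\ \ge\ \frac q{32}\sqrt{\frac nN}\ \ge\ \frac{c\sqrt{\Lambda\,\mathbb E\Delta^*}}{\ln^{3/2}N}.$$

*Proof.* See Section C. ∎

For $n\le q$ and $N=nq^3$, the shortfall is at least $q^{-1/2}/32$, while $\Lambda\mathbb E\Delta^*$ and $\sqrt{\Lambda/N}$ are $\widetilde O(1/q)$. So the square root cannot be replaced by a higher power. For $N=nq^2$, the shortfall is at least $1/32$ while the expected gap is $\widetilde O(1/\Lambda)$. So neither factor of $\Lambda$ can be reduced, apart from logarithms.

**Theorem 4.8** (Heavy tails, lower bound). *Let $p>1$, $\sigma>0$, $\gamma\le R/32$, $k\ge C\ln N$ and $\rho\in[1/N,1]$. There is an instance satisfying Assumptions 3.4 and 3.6 such that $F^*\ge\sigma\rho^{1-1/p}/8$ and, with probability at least $1/2$,*

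$$F_\gamma^*\le\frac{\sigma\rho^{1-1/p}}{N}\Big\lfloor\frac{C\rho N}{\Lambda}\Big\rfloor .$$

*Proof.* See Section D. ∎

On this event, $\Lambda F_\gamma^*/\sigma\le C\rho^{(2p-1)/p}$, so $F^*$ matches the middle term of (4). If $\rho$ is a small multiple of $\Lambda/N$, then $F_\gamma^*=0$ and $F^*$ matches the last term.

## 5. Conclusions

When each scenario reads few linear measurements of the decision, DRM certifies the optimal value in every dimension. The correction is governed by the observed gap, or by the DRM value itself, with optimal exponents. The constants are explicit but large.

We do not know whether the term $(\Lambda/N)^{1/3}$ in (3) can be lowered to $\sqrt{\Lambda/N}$, as it can in expectation. We have not shown that the linear term in (4) is sharp; it matters only when $\Lambda F_\gamma^*\gtrsim\sigma$. It is also open whether the gap can be replaced by the oscillation of $F_N$ on the single ball $\mathbb B(\hat x)$.

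## A. Proof of Theorem 4.1

We use the lemmas of Section E, including the functionals $W_s$, $w_s$ and $D_s$ defined before Lemma E.3. Write $H:=H_\beta$. The *levels* are the integers $l\ge0$ with $s_l:=2^l\le N$. There are at most $L$ of them.

**Step 1: A ghost sample.** Draw $2N$ i.i.d. scenarios $\zeta_{j,+},\zeta_{j,-}$ and independent uniform signs $\eta_1,\dots,\eta_N$. Put $\xi_j:=\zeta_{j,\eta_j}$ and $\xi_j':=\zeta_{j,-\eta_j}$. These are two independent i.i.d. samples. Condition on the $\zeta$'s, so that only $\eta$ is random. Define

$$u_j(x):=f(x,\zeta_{j,-})-f(x,\zeta_{j,+}),\qquad\Phi_\eta(x):=\sum_jf(x,\zeta_{j,\eta_j}),\qquad\Psi(\eta):=\inf_{\mathcal X^\gamma}\Phi_\eta .$$

Set $T:=N\Delta(\hat x)=\sup_{\mathbb B(\hat x)}\Phi_\eta-\Psi(\eta)$. The quantity to be bounded is

$$\Gamma:=N^{-1}\langle\eta,u(\hat x)\rangle=N^{-1}\sum_jf(\hat x,\xi'_j)-F_N(\hat x).$$

Let $V_j$ be spanned by the rows of $A(\zeta_{j,+})$ and $A(\zeta_{j,-})$, and let $V_J:=\sum_{j\in J}V_j$.

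**Step 2: Nested partitions.** Start with $\mathcal P_{-1}:=\{\mathcal X\}$. Assign to its only cell the center $0\in\mathbb R^N$ and the size $2$. Given $\mathcal P_{l-1}$, form two refinements.

1. Intersect $\mathcal P_{l-1}$ with the partition of Lemma E.2 for $s=s_l$. Call the result $\mathcal Q_l$.
2. Split each $Q\in\mathcal Q_l$ by applying Lemma E.3(ii) to $u(Q)$ with $s=s_l$. Call the result $\mathcal P_l$.

For $P\in\mathcal P_l$, pick a center $\bar u_P\in u(P)$ and define its size as $\delta(P):=D_{s_l}(u(P))$. If $P\subseteq Q\in\mathcal Q_l$, then

$$\delta(P)\le4w_{s_l}(u(Q))+1/N.\tag{7}$$

None of these objects depends on $\eta$. Moreover,

$$\ln|\mathcal P_l|\le\sum_{i=0}^ls_i\big[16\kappa(\ln N+2k\ln5)+\ln2N\big]\le104\,s_l\,\kappa\,(k+\ln2N).$$

Let $\mathcal E$ be the event that the following holds at every level $l$, for all nested cells $P\subseteq Q\subseteq P'$ from $\mathcal P_l$, $\mathcal Q_l$ and $\mathcal P_{l-1}$ respectively:

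$$w_{s_l}(u(Q))\le W_{s_l}\big(u(Q)-\bar u_{P'},-\eta\big)+4\sqrt{\delta(P')s_lH/N},\tag{8}$$

$$N^{-1}\langle\eta,\bar u_P-\bar u_{P'}\rangle\le2\sqrt{\delta(P')s_lH/N}.\tag{9}$$

Each instance of (8) fails with probability at most $e^{-s_lH}$. This is Lemma E.3(i) and (iii) with $K_0=u(P')$, or with $K_0=[-1,1]^N$ when $l=0$. The same bound holds for (9) by Hoeffding's inequality, since Lemma E.3(i) gives

$$\|\bar u_P-\bar u_{P'}\|_2^2\le2\|\bar u_P-\bar u_{P'}\|_1\le2N\delta(P').$$

Hence $\operatorname{Prob}[\mathcal E^c]\le\sum_l2|\mathcal P_l|e^{-s_lH}\le2\sum_l(\beta/4)^{2^l}\le\beta$.

**Step 3: The exchange inequality.** Let $P_l\in\mathcal P_l$ and $Q_l\in\mathcal Q_l$ be the cells containing $\hat x$. Let $\eta^J$ denote $\eta$ with the signs in $J$ reversed.

Fix $x\in Q_l$ and a set $J$ of size $s_l$. By Lemma E.2 and (5), some $y\in\mathbb B(\hat x)$ satisfies $y-x\in V_J^\perp$. Assumption 3.2 then gives $u_j(y)=u_j(x)$ for $j\in J$. Since $y\in\mathcal X^\gamma$,

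$$\Psi(\eta^J)\le\Phi_{\eta^J}(y)=\Phi_\eta(y)+\sum_{j\in J}\eta_ju_j(x)\le\Psi(\eta)+T+\sum_{j\in J}\eta_ju_j(x).$$

Rearrange, take the supremum over $x\in Q_l$, and average over a uniformly random $J$ of size $s_l$. This yields

$$W_{s_l}(u(Q_l),-\eta)\le\frac{T+Z_l}{s_l},\qquad Z_l:=\Psi(\eta)-\mathbb E_J\Psi(\eta^J).\tag{10}$$

Reversing one sign changes $\Psi$ by at most $1$, so $|Z_l|\le s_l$. Now fix $J$ and the signs outside $J$. Then $\Psi(\eta)-\Psi(\eta^J)$ is a mean-zero function of $s_l$ signs, with differences bounded by $2$. The bounded differences inequality bounds its moment generating function by $e^{\lambda^2s_l/2}$. By Jensen's inequality the same bound holds for $Z_l$. Thus

$$\mathbb E_\eta Z_l=0,\qquad\operatorname{Prob}\big[Z_l>\sqrt{2s_l\ell}\,\big]\le e^{-\ell}\quad(\ell>0).\tag{11}$$

**Step 4: A recursion.** Put $\delta_l:=\delta(P_l)$ and $a_l:=\sqrt{\delta_{l-1}s_lH/N}$. On $\mathcal E$, summing (9) gives $N^{-1}\langle\eta,\bar u_{P_l}\rangle\le2\sum_{i=0}^la_i$. For any vector $\bar u$ we have

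$$W_s(K-\bar u,-\eta)=W_s(K,-\eta)+N^{-1}\langle\eta,\bar u\rangle.$$

Therefore (8) and (10) give

$$w_{s_l}(u(Q_l))\le\frac{T+Z_l}{s_l}+2\sum_{i=0}^{l-1}a_i+4a_l.$$

Insert this in (7), and note that $\|u(\hat x)-\bar u_{P_l}\|_1\le N\delta_l$. On $\mathcal E$, at every level,

$$\delta_l\le\frac{4T+4Z_l+1}{s_l}+16\sum_{i=0}^la_i,\qquad\Gamma\le\delta_l+2\sum_{i=0}^la_i.\tag{12}$$

**Step 5: Part (a).** Let $\ell:=\ln(L/\beta)$. With probability at least $1-2\beta$, the event $\mathcal E$ holds and $Z_l\le\sqrt{2s_l\ell}$ at all levels. On this event, set

$$\tau:=\max\big\{8T+2,\ (4\ell/L)^{2/3}(N/H)^{1/3}\big\},\qquad s^*:=\frac{\sqrt{\tau N/H}}{32L}.$$

The first entry of the maximum gives $4T+1\le\tau/2$. The second gives $128s^*\ell\le\tau^2$, so that $4Z_l\le\tau/2$ whenever $s_l\le s^*$. Lemma E.4 applied to (12) yields $\Gamma\le100L\sqrt{\tau H/N}$, which is the first term of $\varepsilon_\beta(\Delta(\hat x))$.

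Now remove the conditioning on the $\zeta$'s. The ghost sample is independent of $\hat x$. By Hoeffding's inequality, with probability at least $1-\beta$,

$$F(\hat x)-F_N(\hat x)\le\Gamma+\sqrt{\ln(1/\beta)/(2N)}.$$

This proves (a).

**Step 6: Part (b).** Take $\beta=1/N$. We always have $\delta_l\le2$, $Z_l\ge-s_l$ and $\Gamma\le1$. So the two inequalities in (12) hold everywhere after adding $6\cdot\mathbf 1_{\mathcal E^c}$ and $\mathbf 1_{\mathcal E^c}$ to their respective right sides.

Take expectations over $\eta$. Use $\mathbb E_\eta Z_l=0$, $6/N\le6/s_l$ and $\mathbb E_\eta a_i\le\sqrt{(\mathbb E_\eta\delta_{i-1})s_iH/N}$. The numbers $\mathbb E_\eta\delta_l$ and $\mathbb E_\eta\Gamma-1/N$ then satisfy the hypotheses of Lemma E.4 with $\tau=4\mathbb E_\eta T+7$. Consequently,

$$\mathbb E_\eta\Gamma\le101\,L\sqrt{(4\mathbb E_\eta T+7)H/N}.$$

Average over the $\zeta$'s using Jensen's inequality. Since $\mathbb E\Gamma=\mathbb E[F(\hat x)-F_N(\hat x)]$, part (b) follows. ∎

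## B. Proofs of Proposition 4.4 and Theorem 4.5

**Step 1: A family of procedures.** Put $n:=4\kappa$ and $m:=\lfloor N\rho/(35\Lambda)\rfloor\ge N\rho/(70\Lambda)$. For every subspace $V$ of dimension at most $km$, list the net $\mathcal G(V)$ of Section E with $5^{km}$ entries, allowing repetitions.

Each string $b\in\{1,\dots,5^{km}\}^n$ defines a procedure that reads $\xi_1,\dots,\xi_N$ in order. In round $i$, it holds the point $z_i:=z_\gamma(g_1,\dots,g_{i-1})$ of Lemma E.1, and it calls $\xi_j$ a *hit* if $f(z_i,\xi_j)\ge t$. The round ends after $m$ hits. Let $V_i$ be spanned by the rows of the matrices $A(z_i,\xi_j)$ for these hits, and let $g_i$ be entry $b_i$ of $\mathcal G(V_i)$. After round $n$, the procedure keeps the point $z_n$ and continues to count hits.

The point used for $\xi_j$ depends only on earlier scenarios, and it lies in $\mathcal X$ by convexity. So $\xi_j$ is a hit with conditional probability at least $\rho$. The total number $S$ of hits therefore satisfies $\mathbb Ee^{-S}\le\exp(-(1-e^{-1})N\rho)$. By Markov's inequality and a union bound, the probability that some procedure fails to finish $n$ rounds is at most

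$$5^{kmn}e^{mn}e^{-(1-e^{-1})N\rho}\le\exp(10.44\Lambda m-0.632N\rho)\le e^{-N\rho/3}.$$

**Step 2: No ball has uniformly small cost.** Suppose that all procedures finish, and that some $x\in\mathcal X$ has $\sup_{\mathbb B(x)}F_N<mt/N$. We construct a string $b$ one entry at a time.

The entries $b_1,\dots,b_{i-1}$ determine $z_i$ and $V_i$. By (6) and $f\ge0$, we have $F_N\ge mt/N$ throughout $z_i+V_i^\perp$. This affine subspace therefore misses $\mathbb B(x)$, so $\|x-z_i\|_{V_i}>\gamma$. Choose $b_i$ so that $\langle g_i,x-z_i\rangle>\gamma/2$.

Doing this for $n\ge4R^2/\gamma^2$ rounds contradicts Lemma E.1. Hence $F_\gamma^*\ge mt/N\ge t\rho/(70\Lambda)$, which proves Proposition 4.4.

**Step 3: From moments to hit probabilities.** We may assume $F^*>0$. For $x\in\mathcal X$, let $\rho_x:=\operatorname{Prob}[f(x,\xi)\ge F^*/2]$. By Hölder's inequality,

$$(1-\rho_x)\frac{F^*}2\le\mathbb E\big(F(x)-f(x,\xi)\big)_+=\mathbb E\big(f(x,\xi)-F(x)\big)_+\le\sigma\rho_x^{1-1/p}.$$

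Thus $\rho_x\ge\rho:=\min\{1/2,\ (F^*/(4\sigma))^{p/(p-1)}\}$ for every $x\in\mathcal X$.

If $\rho<\rho_0$, then $F^*<4\sigma\rho_0^{1-1/p}$. Otherwise Proposition 4.4 applies with $t=F^*/2$, and gives $F^*\rho\le140\Lambda F_\gamma^*$ with probability at least $1-\alpha$. The two possible values of $\rho$ give the first two entries of the maximum in Theorem 4.5. ∎

## C. Proof of Theorem 4.7

**Step 1: The instance.** Let $h:=\lceil q/4\rceil$. Consider polynomials on $\mathbb F_q^2$ of degree less than $h$ in each variable. They can take arbitrary values on the grid $I:=\{1,\dots,h\}^2$, and their restrictions to lines have degree less than $q/2$.

Encode an $n$-tuple of such polynomials by its $n$ tables of values, written in binary. Let $\mathcal X\subset\{0,1\}^d$ be the set of encodings, where $d=nq^2\lceil\log_2q\rceil$. Take $R:=\sqrt d$ and $\gamma:=q/64$. Any $y\in\mathbb R^d$ is read as $n$ tables by rounding each coordinate to the nearer of $0$ and $1$, with ties rounded to $0$ and invalid binary strings read as $0$.

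Let $r:=2\lceil\log_2N\rceil$. A scenario consists of a uniform table index $i$, a uniform point $a\in I$, $r$ independent uniform lines through $a$, and an independent uniform bit, its label.

The cost is computed as follows. On each of the $r$ lines, find a polynomial of degree less than $q/2$ that agrees with table $i$ in the most places, and evaluate it at $a$. Take the most frequent of these $r$ values, regarded as an integer in $\{0,\dots,q-1\}$. Ties are broken by fixed rules. The cost is $1$ if the parity of this value differs from the label, and $0$ otherwise.

Then $F\equiv1/2$. Assumption 3.2 holds with $k=rq\lceil\log_2q\rceil$, and $\kappa=4096\,n\lceil\log_2q\rceil$.

**Step 2: A perturbation spoils few lines.** Let $x\in\mathcal X$ and $y\in\mathbb B(x)$. Rounding $y$ produces at most $4\gamma^2=2^{-10}q^2$ wrong bits. So the fractions $e_i$ of wrong entries in the $n$ tables satisfy $\sum_ie_i\le2^{-10}$.

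Call a line in a table *bad* if it contains at least $q/4$ wrong entries. Every other line is decoded correctly. Indeed, the true restriction agrees with the table in more than $3q/4$ places, and any other polynomial agrees in fewer than $q/2+q/4$.

A uniform line among the $q(q+1)$ lines contains a given point with probability $1/q$, and a given pair with probability less than $1/q^2$. Its number of wrong entries in table $i$ thus has mean $e_iq\le q/8$ and variance at most $e_iq$. By Chebyshev's inequality, it is bad with probability at most $64e_i/q$. In total, there are at most $(q+1)/16$ bad table–line pairs.

**Step 3: A perturbation affects few scenarios.** Fix a set $\mathcal B$ of $\lfloor(q+1)/16\rfloor$ table–line pairs. Each point lies on $q+1$ lines. So a scenario has at least $r/2$ of its lines in $\mathcal B$ with probability at most $2^r16^{-r/2}\le N^{-2}$. The probability that at least $q$ scenarios do so is at most $N^{-q}$.

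There are at most $(2N)^{q/8}\le N^{q/4}$ choices of $\mathcal B$. Hence, with probability at least $1-1/N$,

$$|F_N(y)-F_N(x)|\le q/N\quad\text{for all }x\in\mathcal X\text{ and }y\in\mathbb B(x).$$

It follows that $\mathbb E\Delta^*\le3q/N$ and $\mathbb EF_\gamma^*\le\mathbb EF_N^*+2q/N$.

**Step 4: The SAA fits the labels.** There are $M:=nh^2\le N$ positions $(i,a)$. Let $S_{i,a}$ be the sum of the labels, coded as $\pm1$, of the scenarios at position $(i,a)$. The parities at these positions can be chosen freely, so

$$F_N^*=\frac12-\frac1{2N}\sum_{i,a}|S_{i,a}|.$$

We have $\mathbb ES_{i,a}^2=N/M\ge1$ and $\mathbb ES_{i,a}^4\le4(N/M)^2$. By Hölder's inequality,

$$\mathbb E|S_{i,a}|\ge\frac{(\mathbb ES_{i,a}^2)^{3/2}}{(\mathbb ES_{i,a}^4)^{1/2}}\ge\frac12\sqrt{N/M}.$$

Thus $F^*-\mathbb EF_N^*\ge\frac14\sqrt{M/N}\ge\frac q{16}\sqrt{n/N}$. Since $\sqrt{nN}\ge64$, the loss $2q/N$ from Step 3 is at most $\frac q{32}\sqrt{n/N}$. Finally, $\Lambda\,\mathbb E\Delta^*\le Cnq^2\ln^3N/N$. ∎

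## D. Proof of Theorem 4.8

**Step 1: The instance.** By scaling, take $R=1$. Let $n:=\lceil8\rho N\rceil$, $k':=k-1$ and $b:=\sigma\rho^{1-1/p}/4$. Choose a set $\mathcal W$ of $2^{n+3}$ unit vectors with pairwise inner products at most $1/16$, in dimension $d\le C\rho N$. Normalized random sign vectors provide such a set, by Hoeffding's inequality. Let $\mathcal X:=\operatorname{conv}\mathcal W$.

A scenario consists of three independent objects: a standard Gaussian matrix $G\in\mathbb R^{k'\times d}$, a Bernoulli$(\rho)$ variable $\chi$, and a uniformly random subset $U\subseteq\mathcal W$. Define

$$f(x,\xi):=b\,\mathbf 1\big\{\|Gx\|_2\le\sqrt{k'}/2\big\}+\frac b\rho\,\chi\,\mathbf 1\big\{\langle w,x\rangle\ge1/8\text{ for some }w\in U\big\}.$$

Condition (6) holds with the rows of $G$ together with a vector $w\in U$ maximizing $\langle w,z\rangle$, or a zero row if $U$ is empty. Also, $\|f(x,\xi)\|_{L^p}\le b+b\rho^{1/p-1}\le\sigma/2$, which gives Assumption 3.6.

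Let $x\in\mathcal X$. If $\langle w,x\rangle\ge1/8$ for some $w\in\mathcal W$, the second term of $f$ has mean at least $b/2$. Otherwise $\|x\|_2^2\le\max_{w\in\mathcal W}\langle w,x\rangle<1/8$, and the first term has mean at least $b/2$ by Markov's inequality. Hence $F^*\ge b/2$.

**Step 2: A ball on which the second term vanishes.** With probability at least $7/8$, at most $n$ scenarios have $\chi_j=1$. Given this, with probability at least $1-e^{-8}$, some $\hat w\in\mathcal W$ belongs to none of their sets $U_j$. Choose the first such $\hat w$ in a fixed order, so that it is independent of the matrices $G_j$.

For $y\in\mathbb B(\hat w)$ and $w\ne\hat w$, we have $\langle w,y\rangle\le1/16+\gamma<1/8$. So the second term of $f$ vanishes on $\mathbb B(\hat w)$ for every sampled scenario.

**Step 3: The first term.** Let $G_J$ stack the matrices $G_j$, $j\in J$. We use two standard Gaussian estimates (see Davidson & Szarek, 2001):

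$$\operatorname{Prob}\big[\|G_j\hat w\|_2<\tfrac34\sqrt{k'}\big]\le e^{-ck'},\qquad\operatorname{Prob}\big[\|G_J\|_{\rm op}>\sqrt d+2\sqrt{k'|J|}\big]\le e^{-k'|J|/2}.$$

Since $k\ge C\ln N$, a union bound shows that, with probability at least $7/8$, neither event occurs for any $j$ or any nonempty $J$.

Fix $v$ with $\|v\|_2\le\gamma$. Let $J$ be the set of scenarios whose first indicator equals $1$ at $\hat w+v$. Each of them has $\|G_jv\|_2\ge\sqrt{k'}/4$, so

$$\tfrac14\sqrt{k'|J|}\le\|G_Jv\|_2\le\gamma\big(\sqrt d+2\sqrt{k'|J|}\big).$$

As $\gamma\le1/32$, this gives $|J|\le64\gamma^2d/k'\le C\rho N/\Lambda$. Therefore $F_\gamma^*\le(b/N)\lfloor C\rho N/\Lambda\rfloor$. The total failure probability is less than $1/2$. ∎

## E. Auxiliary Lemmas

For a subspace $V$, let $\mathcal G(V)$ be a $\frac12$-net, in the norm $\|\cdot\|_*$, of the set $\{g\in V:\|g\|_*\le1\}$. It can be taken inside that set, with at most $5^{\dim V}$ points. Greedy selection from normalized rational combinations of a spanning set makes the choice measurable. By (5),

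$$\max_{g\in\mathcal G(V)}\langle g,w\rangle\ge\tfrac12\|w\|_V.$$

**Lemma E.1.** *Let $r>0$. For vectors with $\|g_i\|_*\le1$, let $z_r(g_1,\dots,g_i)$ maximize $\langle\theta_i,z\rangle-\omega(z)$ over $\operatorname{conv}\mathcal X$, where $\theta_i:=\frac r2(g_1+\dots+g_i)$ and $\theta_0:=0$. If some $x\in\mathcal X$ satisfies $\langle g_i,x-z_r(g_1,\dots,g_{i-1})\rangle>r/2$ for $i=1,\dots,n$, then $n<4R^2/r^2$.*

*Proof.* Let $\omega^*(\theta)$ be the maximum of $\langle\theta,z\rangle-\omega(z)$ over $\operatorname{conv}\mathcal X$. Strong convexity gives

$$\omega^*(\theta_i)\le\omega^*(\theta_{i-1})+\tfrac r2\langle g_i,z_r(g_1,\dots,g_{i-1})\rangle+r^2/8.$$

The quantity $\omega(x)+\omega^*(\theta_i)-\langle\theta_i,x\rangle$ is non-negative and is at most $R^2/2$ for $i=0$. By the display, it drops by more than $r^2/8$ at each step. ∎

**Lemma E.2.** *Let $V_1,\dots,V_N$ be subspaces of dimension at most $2k$, and let $1\le s\le N$. Then $\mathcal X$ can be partitioned into at most $(5^{2k}N)^{16\kappa s}$ sets such that $\|x-x'\|_{V_J}\le\gamma$ whenever $x,x'$ lie in the same set and $|J|=s$.*

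*Proof.* Given $x\in\mathcal X$, start with the empty sequence, and let $z$ denote the value of $z_{\gamma/2}$ on the current sequence. While some $J$ of size $s$ has $\|x-z\|_{V_J}>\gamma/2$, append a vector $g\in\mathcal G(V_J)$ with $\langle g,x-z\rangle>\gamma/4$. By Lemma E.1, this stops after fewer than $16\kappa$ steps.

Each step chooses among at most $(5^{2k}N)^s$ vectors, so there are at most $(5^{2k}N)^{16\kappa s}$ final sequences. Group the points of $\mathcal X$ by their final sequence and apply the triangle inequality. ∎

For the next lemma, let $J$ be a uniform $s$-subset of $\{1,\dots,N\}$, and let $\eta$ be a vector of independent uniform signs. For a nonempty bounded set $K\subset\mathbb R^N$, define

$$W_s(K,\eta):=\mathbb E_J\sup_{u\in K}\frac1s\sum_{j\in J}\eta_ju_j,\qquad w_s(K):=\mathbb E_\eta W_s(K,\eta),$$

$$D_s(K):=\mathbb E_J\sup_{u,u'\in K}d_J(u,u'),\qquad\text{where } d_J(u,u'):=\frac1s\sum_{j\in J}|u_j-u_j'|.$$

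We use two published inequalities.

- *Contraction* (Ledoux & Talagrand, 1991). For every nonempty bounded set $S$ of vectors, $\mathbb E\sup_{t\in S}\sum_j\eta_j|t_j|\le\mathbb E\sup_{t\in S}\sum_j\eta_jt_j$.
- *Convex concentration* (Samson, 2000; see also Boucheron et al., 2013, Chapter 8). If $g:\mathbb R^N\to\mathbb R$ is convex and $\lambda$-Lipschitz for the Euclidean norm, then $\operatorname{Prob}[g(\eta)<\mathbb Eg(\eta)-t]\le e^{-t^2/(8\lambda^2)}$ for $t>0$.

**Lemma E.3.** *Let $\emptyset\ne K\subseteq K_0\subseteq[-1,1]^N$.*

*(i) $D_s(K)$ is non-increasing in $s$. In particular, $\|u-u'\|_1\le ND_s(K)$ for all $u,u'\in K$.*

*(ii) $K$ can be partitioned into at most $(2N)^s$ sets $K'$ with $D_s(K')\le4w_s(K)+1/N$.*

*(iii) If $\bar u\in K_0$, $D_s(K_0)\le\delta$ and $h>0$, then $w_s(K)\le W_s(K-\bar u,-\eta)+4\sqrt{\delta h/N}$ with probability at least $1-e^{-h}$.*

*Proof.* (i) An average over a larger set is the mean of the averages over its $s$-subsets. Apply Jensen's inequality to the supremum.

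(ii) Let $J'$ be an independent copy of $J$. Pair the elements of $J\setminus J'$ with those of $J'\setminus J$ by a uniformly random bijection. Exchanging the members of each pair independently with probability $1/2$ preserves the joint law. Symmetrization therefore gives

$$\mathbb E\sup_{u,u'\in K}(d_{J'}-d_J)(u,u')\le\frac2s\,\mathbb E\sup_{u,u'\in K}\sum_{j\in J\setminus J'}\eta_j|u_j-u'_j|.$$

By Jensen's inequality, extending the sum to all of $J$ can only increase the right side. Contraction then bounds it by $4w_s(K)$. Hence there is a fixed $J$ with

$$\mathbb E_{J'}\sup_{u,u'\in K}(d_{J'}-d_J)(u,u')\le4w_s(K).$$

Divide $[-1,1]$ into $2N$ intervals of length $1/N$. Partition $K$ according to the intervals containing $u_j$, $j\in J$. Within each part $d_J\le1/N$, which proves the claim.

(iii) The function $g(y):=W_s(K-\bar u,-y)$ is convex on $\mathbb R^N$, and $\mathbb Eg(\eta)=w_s(K)$. Apply the Cauchy–Schwarz inequality first within $J$ and then over $J$. Using $(u_j-\bar u_j)^2\le2|u_j-\bar u_j|$, we obtain

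$$|g(y)-g(y')|\le\frac{\|y-y'\|_2}{\sqrt N}\Big(\mathbb E_J\sup_{u\in K}\frac1s\sum_{j\in J}(u_j-\bar u_j)^2\Big)^{1/2}\le\sqrt{\frac{2\delta}N}\,\|y-y'\|_2 .$$

Convex concentration completes the proof. ∎

**Lemma E.4.** *Let $H,\tau\ge1$, and set $\theta:=L\sqrt{\tau H/N}$ and $s^*:=\tau/(32\theta)$. Let $\Gamma\le1$, $\delta_{-1}=2$, $\delta_l\ge0$, $s_l:=2^l$ and $a_l:=\sqrt{\delta_{l-1}s_lH/N}$. Suppose that, for all $l\ge0$ with $s_l\le\min\{s^*,N\}$,*

$$\delta_l\le\frac\tau{s_l}+16\sum_{i=0}^la_i,\qquad\Gamma\le\delta_l+2\sum_{i=0}^la_i.$$

*Then $\Gamma\le100\theta$.*

*Proof.* We may assume $\theta<1/100$. Then $\tau<N$ and $1<s^*<N$.

We show by induction that $\delta_l\le2\tau/s_l$ whenever $s_l\le s^*$. Suppose this holds at all earlier levels. Then $\delta_{i-1}s_i\le4\tau$ for $0\le i\le l$, the case $i=0$ being immediate. Hence $a_i\le2\theta/L$ and $\sum_{i=0}^la_i\le2\theta$. It follows that

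$$\delta_l\le\frac\tau{s_l}+32\theta=\frac\tau{s_l}+\frac\tau{s^*}\le\frac{2\tau}{s_l}.$$

At the last such level, $s_l>s^*/2$. There $\delta_l\le64\theta+32\theta=96\theta$, and so $\Gamma\le96\theta+4\theta=100\theta$. ∎
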